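\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}

\title{Conditions for Uniqueness of the 1-Cycle in Impulsive Goodwin's
Oscillators on Positive Networks of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The impulsive Goodwin's oscillator with continuous, bounded and monotone
modulation is known to have a unique 1-cycle when its continuous part is a
cascade of at most ten first-order blocks. This result is extended to a class of
stable positive networks of any order. Call a node fast if its time constant is
shorter than the upper bound on the intervals between impulses. The 1-cycle is
unique if every simple input--output path has at most ten fast nodes and every
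strongly connected component containing a fast node satisfies detailed balance.
This is new even for cascades. When all components satisfy detailed balance, it
leads to an exact description of the graphs that guarantee uniqueness for all
parameters. Detailed balance cannot be omitted: a ring of order ten can have
arbitrarily many stable 1-cycles. For general stable positive networks, two
further sufficient conditions are proved. They bound the intervals between
impulses and the slope of the frequency modulation, respectively. Both involve
the network only through its largest decay rate, and both have the best possible
constant.
\end{abstract}

\section{Introduction}

In pulsatile hormone secretion and in repeated drug dosing, a continuous process
is driven by short inputs whose size and timing depend on a measured output.
Such loops are described by pulse-modulated feedback~\cite{GC98}. The impulsive
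Goodwin's oscillator (IGO)~\cite{CMS09} is a model of this kind, derived from
Goodwin's model of enzymatic control~\cite{Good65}. It has no equilibria. Their
role is played by the 1-cycles, which are the periodic solutions with one impulse
per period. In a dosing application, a 1-cycle is a stationary regimen, and a
second 1-cycle is a regimen that the designer did not intend.

Churilov, Medvedev and Shepeljavyi~\cite{CMS09} proved that the 1-cycle exists
and is unique when the continuous part is a cascade of three first-order blocks.
Proskurnikov, Runvik and Medvedev~\cite{PRM24} treated cascades of any order $m$.
They proved existence for all $m$ and uniqueness for $m\le10$, constructed three
1-cycles for $m=11$, and gave sufficient conditions for uniqueness when
$m\ge11$. Their existence proof applies to general stable positive systems, but
their uniqueness proofs use the cascade structure. A third-order model with an
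additional local feedback is studied in~\cite{TMPC19}, and recent work on
dosing~\cite{MPZ25,MP26} uses third-order cascades.

Compartmental models, however, usually contain parallel pathways, two-way
exchange and recirculation, and their order can be large. This paper studies
uniqueness for such networks, under the usual monotonicity assumptions on the
modulation functions.

First, the restriction $m\le10$ is replaced by a count of the \emph{fast} nodes
on each simple path from the input to the output (Theorem~\ref{thm.main}). The
number of slow nodes and the size of the network are unrestricted. Strongly
connected components that contain a fast node must be reversible, that is, satisfy
detailed balance. The uniqueness theorem~\cite[Theorem~2]{PRM24} is a special
case.

Second, for networks with reversible components, we determine exactly which
graphs guarantee uniqueness for all parameter values (Theorem~\ref{thm.graph}).

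Third, for stable positive networks of any structure and order, we prove
uniqueness when the impulses are frequent enough or the frequency modulation is
flat enough. The constants in both conditions are optimal
(Theorem~\ref{thm.general}). Some additional condition is needed already at order
ten, where an irreversible ring can have any number of stable 1-cycles
(Theorem~\ref{thm.ring}).

Section~\ref{sec.igo} describes the model and Section~\ref{sec.setup} poses the
problems. The results are stated in Section~\ref{sec.results} and proved in
Section~\ref{sec.proof}. The ring is analyzed in Section~\ref{sec.ring}. The
appendices contain a path expansion of the transfer function and the proof of a
scalar lemma.

\section*{Notation}

Definitions are marked by $\triangleq$, the imaginary unit is $\imath$, and
$\mathbb R_+\triangleq[0,\infty)$. Inequalities between matrices are entrywise.
The principal submatrix of $A$ with index set $U$ is $A_U$. All transfer functions
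are real, rational, stable and strictly proper. The impulse response of a
transfer function $W$ is denoted by $h_W$. For $b>0$, put
\[
E_b(s)\triangleq\frac{b}{s+b},\qquad\text{so that}\qquad
h_{E_b^{k+1}}(t)=\frac{b^{k+1}t^ke^{-bt}}{k!},\quad k=0,1,\dots
\]

\section{The impulsive Goodwin's oscillator on a network}\label{sec.igo}

Between the firing times $t_n$, the state $x\in\mathbb R^m_+$ and the scalar output
$y$ obey
\begin{equation}\label{eq.plant}
\dot x=Ax,\qquad y=Cx.
\end{equation}
At the firing times,
\begin{equation}\label{eq.jumps}
x(t_n^+)=x(t_n^-)+F(y(t_n^-))B,\qquad t_{n+1}=t_n+\Phi(y(t_n^-)).
\end{equation}
The matrix $A$ is Hurwitz and Metzler, and $B\ge0$, $C\ge0$. The modulation
functions are always assumed to be \emph{admissible}: they are continuous on
$\mathbb R_+$, $\Phi$ is non-decreasing, $F$ is non-increasing, and
\begin{equation}\label{eq.bounds}
0<\Phi_1\le\Phi(y)\le\Phi_2,\qquad 0<F_1\le F(y)\le F_2 .
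\end{equation}

The graph of $A$ has the nodes $1,\dots,m$ and an arc $j\to i$ whenever $i\ne j$
and $A_{ij}>0$. Thus arcs point in the direction of the flow. A \emph{route} is a
path $i_1\to\dots\to i_k$ through $k\ge1$ distinct nodes such that $B_{i_1}>0$ and
$C_{i_k}>0$. We assume that a route exists, since otherwise the impulses do not
affect the output. A triple $(A,B,C)$ with all these properties is called a
\emph{network}.

A \emph{component} is a strongly connected component of the graph. A component $K$
is \emph{reversible} if there are numbers $\nu_i>0$ such that
\begin{equation}\label{eq.balance}
A_{ij}\nu_j=A_{ji}\nu_i\qquad\text{for all }i,j\in K.
\end{equation}
Arcs between different components are not constrained. If the graph has no simple
directed cycle with more than two nodes, then each component is a tree with two-way
arcs, or a single node. In that case \eqref{eq.balance} can be solved for all
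parameter values.

The \emph{decay rate} of node $i$ is $a_i\triangleq-A_{ii}>0$. The node is
\emph{fast} if $a_i\Phi_2>1$, and \emph{slow} otherwise. We write $\ell$ for the
largest number of nodes in a route, and put
\[
\bar a\triangleq\max_ia_i,\qquad
\alpha\triangleq\min\{-\Re\lambda:\ \lambda\text{ is an eigenvalue of }A\}>0.
\]
The \emph{cascades} of~\cite{PRM24} have the graph $1\to2\to\dots\to m$, the input
at node $1$ and the output at node $m$. Their components are single nodes,
$\ell=m$ and $\alpha=\min_ia_i$.

\section{Problem formulation: 1-cycle}\label{sec.setup}

The vectors $X_n\triangleq x(t_n^-)$ satisfy $X_{n+1}=Q(X_n)$, where
\[
Q(X)\triangleq e^{\Phi(CX)A}\bigl(X+F(CX)B\bigr).
\]
As in~\cite{CMS09,PRM24}, 1-cycles are identified with the fixed points of $Q$ in
$\mathbb R_+^m$. A 1-cycle is called \emph{stable} if the fixed point is locally
exponentially stable. Define
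\begin{equation}\label{eq.r}
r(\xi)\triangleq C(e^{-\xi A}-I)^{-1}B=\sum_{j\ge1}Ce^{j\xi A}B,\qquad\xi>0 .
\end{equation}
The relations $y=CX$ and $X=F(y)\sum_{j\ge1}e^{j\Phi(y)A}B$ give a one-to-one
correspondence between the 1-cycles and the roots $y\ge0$ of the equation of
periods~\cite{CMS09}
\begin{equation}\label{eq.period}
y=F(y)\,r(\Phi(y)).
\end{equation}
The function $r$ is smooth, and it is positive because a route exists. The
right-hand side of \eqref{eq.period} is therefore continuous, positive and bounded.
So a root exists and all roots are positive, as observed in~\cite{PRM24}. Two
questions remain.

\medskip\noindent
\textbf{Problem A.} \emph{Which structural properties of a network ensure that the
1-cycle is unique?}

\medskip\noindent
\textbf{Problem B.} \emph{Which modulation functions ensure uniqueness for all
networks with a given bound on the decay rates, whatever their structure and order?}

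\section{Main Results}\label{sec.results}

\subsection*{Problem A: Uniqueness from the network structure}

\begin{thm}\label{thm.main}
Consider a network of any order with admissible modulation functions. Assume that
\begin{enumerate}[\rm(i)]
\item every component that contains a fast node is reversible;
\item every route contains at most ten fast nodes.
\end{enumerate}
Then $r$ is strictly decreasing on $[\Phi_1,\Phi_2]$, and the IGO has exactly one
1-cycle.

The same conclusions hold if, instead of {\rm(i)} and {\rm(ii)}, all components are
reversible and $\alpha\Phi_1\ge\ell-1$.
\end{thm}

For a cascade, (i) holds trivially, and (ii) allows any number of slow blocks in
addition to ten blocks with arbitrary rates. The last condition of the theorem
becomes $\Phi_1\min_ia_i\ge m-1$. Hence both parts of~\cite[Theorem~2]{PRM24} are
included.

As another example, let the input pass through at most eight transit compartments
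into a central one. Let the central compartment exchange material with any number
of mutually unconnected peripheral compartments, and let it feed an effect
compartment where $y$ is measured. Then $\ell\le10$, and the 1-cycle is unique for
all rates and all admissible $\Phi,F$.

The number ten is exact for each individual graph, in the following sense. A
\emph{pattern} consists of a graph and the sets of nonzero entries of $B$ and $C$.

\begin{thm}\label{thm.graph}
Fix a pattern that has a route and in which every arc inside a component is
accompanied by the opposite arc. The following statements are equivalent:
\begin{enumerate}[\rm(a)]
\item every route has at most ten nodes;
\item the 1-cycle is unique for every network with this pattern and reversible
components, and for all admissible $\Phi,F$.
\end{enumerate}
If {\rm(a)} fails, then there is a network with this pattern and reversible
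components such that, for every $N$, some admissible $\Phi,F$ produce at least $N$
stable 1-cycles.
\end{thm}

Opposite arcs inside the components are necessary for \eqref{eq.balance}. So
Theorem~\ref{thm.graph} covers every pattern that a network with reversible
components can have.

\subsection*{Problem B: Uniqueness for arbitrary networks}

Following~\cite{PRM24}, introduce the functions
\begin{equation}\label{eq.Psi}
\Psi_k(z)\triangleq\sum_{j\ge1}j^k(jz-k)e^{-jz},\qquad z>0,\quad k=0,1,\dots
\end{equation}
Let $z_*$ be the smallest positive zero of $\Psi_{10}$. Lemma~\ref{lem.Psi} below
shows that $8.4<z_*<8.5$.

\begin{thm}\label{thm.general}
Consider an arbitrary network with admissible modulation functions. Each of the
following conditions implies that the IGO has exactly one 1-cycle:
\begin{enumerate}[\rm(1)]
\item $\bar a\,\Phi_2\le z_*$;
\item the function $F(y)e^{\bar a\Phi(y)/2}/y$ is non-increasing on $(0,\infty)$.
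This holds, in particular, if $\Phi$ is absolutely continuous and
\begin{equation}\label{eq.slope}
\bar a\,y\,\Phi'(y)\le2\qquad\text{for almost all }y>0.
\end{equation}
\end{enumerate}
Neither $z_*$ in {\rm(1)} nor $2$ in \eqref{eq.slope} can be replaced by a larger
constant, even within the class of cascades of arbitrary order.
\end{thm}

For the Hill function $\Phi(y)=\Phi_1+(\Phi_2-\Phi_1)y^p/(y_0^p+y^p)$, condition
\eqref{eq.slope} reads $p\,\bar a\,(\Phi_2-\Phi_1)\le8$.

\subsection*{Discussion}

The proofs represent the impulse response of a network as a positive mixture of
simpler responses. The tools for this step are classical: the expansion of a
resolvent over loop-erased walks (see~\cite{Law18}) and
uniformization~\cite{Jen53}. Related representations and positivity criteria are
known for triangular matrices~\cite{BH08}, symmetric matrices~\cite{MW79} and
reversible Markov chains~\cite{Mic10}. Combined with the inequality $\Psi_9>0$
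from~\cite{PRM24}, the path expansion handles reversible components and routes of at
most ten nodes. The step that admits arbitrarily many slow nodes is
Lemma~\ref{lem.key}. Appendix~\ref{app.Psi} also gives a short proof of $\Psi_9>0$,
so that nothing below depends on the numerical root finding used in~\cite{PRM24}.

A slope condition for cascades, $\Phi'\le C_m/(\bar gF(0))$, is stated
in~\cite[Theorem~3]{PRM24}. Here $\bar g$ is the product of the subdiagonal entries
of $A$, and $C_m$ depends only on $m$. In the arXiv version of February 2023, this
condition needs a correction. Replacing $(A,\Phi)$ by $(A/\theta,\theta\Phi)$
preserves $Q$ but multiplies $\bar g\Phi'$ by $\theta^{2-m}$. The cause is a factor
$\xi^{m-2}$ missing from the estimate of $r'(\xi)$, and the argument is valid with
$\Phi^{m-2}\Phi'$ in place of $\Phi'$. Condition \eqref{eq.slope} is of a different
type, since it involves neither the order nor the gains. It is not claimed to imply
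the corrected condition or to follow from it.

The threshold $1$ in the definition of a fast node has not been optimized. By the
last statement of Theorem~\ref{thm.general}, it cannot be raised above $z_*$.

\section{Proofs and Auxiliary Results}\label{sec.proof}

\subsection{Lemmas on the equation of periods}

\begin{lem}\label{lem.reduce}
If $r$ is non-increasing on $[\Phi_1,\Phi_2]$, then the 1-cycle is unique. If $r'>0$
on an open interval $J\subset(0,\infty)$, then for every $N$ there is an admissible
$\Phi$ with values in $J$ that, together with $F\equiv1$, produces at least $N$
stable 1-cycles.
\end{lem}
\begin{proof}
In the first case, the right-hand side of \eqref{eq.period} is non-increasing. In
the second, take $\xi_1<\dots<\xi_N$ in $J$ and put $y_k\triangleq r(\xi_k)$. Since
$y_1<\dots<y_N$, there is a smooth non-decreasing $\Phi$ with values in
$[\xi_1,\xi_N]$ that equals $\xi_k$ near $y_k$. Each $y_k$ solves
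\eqref{eq.period}. Near the corresponding fixed point, $Q(X)=e^{\xi_kA}(X+B)$, and
the matrix $e^{\xi_kA}$ is Schur stable.
\end{proof}

For a transfer function $W$, define
\[
r_W(\xi)\triangleq\sum_{j\ge1}h_W(j\xi),\qquad
D[W]\triangleq-r_W'(1)=-\sum_{j\ge1}j\,\dot h_W(j).
\]
The function \eqref{eq.r} is $r_W$ for $W(s)=C(sI-A)^{-1}B$. The impulse response
of $W(s/\xi)$ is $\xi h_W(\xi t)$, and $E_b(s/\xi)=E_{b\xi}(s)$. Direct
differentiation gives
\begin{equation}\label{eq.scale}
-\xi^2r_W'(\xi)=D[W(\cdot/\xi)],\qquad
D[E_z^{k+1}]=\frac{z^{k+1}}{k!}\Psi_k(z).
\end{equation}
The next formula is used in~\cite{PRM24} in the case $W=E_z^{k+1}$.

\begin{lem}\label{lem.poisson}
For every transfer function $W$,
\begin{equation}\label{eq.poisson}
D[W]=W(0)+2\Re\sum_{l\ge1}(sW)'\big|_{s=2\pi\imath l}.
\end{equation}
\end{lem}
\begin{proof}
Extend $-t\dot h_W(t)$ by zero to $t<0$. This function is continuous and decays
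exponentially. Its Laplace transform is $(sW)'$, which is $O(|s|^{-2})$ at infinity.
Hence the Poisson summation formula applies, and it gives \eqref{eq.poisson}.
\end{proof}

\begin{lem}\label{lem.Psi}
The functions \eqref{eq.Psi} have the following properties:
\begin{enumerate}[\rm(i)]
\item $\Psi_k>0$ on $(0,8.5]$ for all $k\ge11$;
\item there is $z_*\in(8.4,8.5)$ such that $\Psi_{10}>0$ on $(0,z_*)$ and
$\Psi_{10}<0$ on $(z_*,8.5]$;
\item $\Psi_k(z)>0$ whenever $k\le9$ or $z\ge k$;
\item for every $k\ge10$, the function $\Psi_k$ takes negative values.
\end{enumerate}
\end{lem}

Statement (iii) and the case $k=10$ of (iv) are due to~\cite{PRM24}. The whole lemma
is proved in Appendix~\ref{app.Psi}.

\subsection{Lemmas and proofs of Theorems~\ref{thm.main} and~\ref{thm.graph}}

Let $W_\theta$ be a family of transfer functions with nonnegative impulse responses.
We call $W$ a \emph{mixture} of them if
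\[
h_W(t)=\int h_{W_\theta}(t)\,\rho(d\theta)\qquad\text{for all }t>0,
\]
where $\rho$ is a nonzero, nonnegative, $\sigma$-finite measure. Finite and countable
sums are special cases. By Tonelli's theorem, a mixture of mixtures is a mixture, a
product of mixtures is a mixture of the products, and
$r_W=\int r_{W_\theta}\,\rho(d\theta)$. In particular, if all $r_{W_\theta}$ are
strictly decreasing on an interval, then so is $r_W$.

Three mixtures will be needed. Rescaling the integration variables in a convolution
gives
\begin{equation}\label{eq.simplex}
e^{-\mu_1t}*\dots*e^{-\mu_qt}
=\int_{\Delta}t^{q-1}e^{-(\theta_1\mu_1+\dots+\theta_q\mu_q)t}\,
d\theta_1\cdots d\theta_{q-1},
\end{equation}
where $\Delta\triangleq\{\theta\ge0:\sum_i\theta_i=1\}$. Thus
$E_{\mu_1}\cdots E_{\mu_q}$ is a mixture of the $E_b^q$ with $b\ge\min_i\mu_i$.
Next, for $1\le q\le9$,
\begin{equation}\label{eq.raise}
t^{q-1}e^{-bt}=\frac1{(9-q)!}\int_b^\infty(c-b)^{9-q}\,t^9e^{-ct}\,dc,
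\end{equation}
so $E_b^q$ is a mixture of the $E_c^{10}$. Finally, if $\tilde A$ is Metzler, $b>0$ and
$\tilde A_{ii}\ge-b$ for all $i$, then
\begin{equation}\label{eq.unif}
e^{t\tilde A}=\sum_{k\ge0}\frac{(bt)^ke^{-bt}}{k!}\,(I+\tilde A/b)^k,\qquad
I+\tilde A/b\ge0 .
\end{equation}

A finite convex combination $V=\sum_k\sigma_kE_{\mu_k}$ will be called a
\emph{relaxation factor}. Its \emph{mean rate} is $\sum_k\sigma_k\mu_k$.

\begin{lem}\label{lem.routes}
The transfer function $C(sI-A)^{-1}B$ of a network is a sum with one term for each
route. Each term is a positive multiple of a product with one factor $G_i$ for each
node $i$ of the route. The factors may depend on the route. If $K$ is the component
containing $i$, then:
\begin{enumerate}[\rm(i)]
\item if $K$ is reversible, $G_i$ is a positive multiple of a relaxation factor whose
mean rate is at most $a_i$ and whose rates $\mu_k$ are at least $\alpha$;
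\item if $a_j\le b$ for all $j\in K$, $G_i$ is a mixture of
$E_b,E_b^2,E_b^3,\dots$
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app.routes}. A slow node that exchanges material with
fast ones may contribute large rates $\mu_k$. For this reason, the next lemma
restricts only the mean rates.

\begin{lem}\label{lem.key}
Let $n\ge0$, $z>0$, and let $V_1,\dots,V_n$ be relaxation factors with mean rates at
most $1$. Then
\[
D[V_1\cdots V_nE_z^{10}]>0 .
\]
\end{lem}
\begin{proof}
Put $H\triangleq E_z^{10}$ and $W\triangleq V_1\cdots V_nH$, so that $W(0)=1$. For
$n=0$, the claim follows from \eqref{eq.scale} and Lemma~\ref{lem.Psi}(iii). In what
follows, $s=\imath\omega$ with $\omega=2\pi l$, $l\ge1$.

\smallskip\noindent\textbf{Step 1: $n\ge2$.}
Both $|E_\mu|$ and $|sE_\mu'|=\mu\omega/(\mu^2+\omega^2)$ are at most $\mu/\omega$.
Hence $|V_i|\le1/\omega$ and $|sV_i'|\le1/\omega$. Also $|H|\le1$ and, with
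$u=\omega/z$,
\[
|sH'|=\frac{10u}{(1+u^2)^{11/2}}\le\frac{10u}{1+5.5u^2}<3 .
\]
The product rule gives $|(sW)'|\le(n+4)\omega^{-n}\le6\omega^{-2}$. By
\eqref{eq.poisson},
\[
D[W]\ge1-12\sum_{l\ge1}(2\pi l)^{-2}=\tfrac12 .
\]

It remains to treat $n=1$. We show that there is $\eta>0$, depending only on $z$, such
that
\begin{equation}\label{eq.linear}
D[E_\mu H]>\eta\,(1-\mu)\qquad\text{for all }\mu>0 .
\end{equation}
Averaging \eqref{eq.linear} with the weights $\sigma_k$ of $V_1$ then gives
$D[V_1H]>0$.

\smallskip\noindent\textbf{Step 2: proof of \eqref{eq.linear} for $z\le15$.}
We have $(sE_\mu H)'=E_\mu^2H+sE_\mu H'$, where
$|E_\mu|^2\le\mu/(2\omega)\le\mu/12$ and $|sE_\mu|\le\mu$. The quantities
\[
|H|=\frac{z^{10}}{(z^2+\omega^2)^5},\qquad
|H'|=\frac{10z^{10}}{(z^2+\omega^2)^{11/2}}
\]
increase with $z$ as long as $z^2\le10\omega^2$, and hence on $(0,15]$. Since
$(2\pi/15)^2>0.175$, their values at $z=15$ are at most $\gamma_l$ and
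$\frac23\gamma_l$, respectively, where $\gamma_l\triangleq(1+0.175\,l^2)^{-5}$.
Therefore $|(sE_\mu H)'|\le\frac34\mu\gamma_l$. Moreover,
\[
\sum_{l\ge1}\gamma_l<0.447+0.071+0.009+0.175^{-5}\sum_{l\ge4}l^{-10}<0.54 .
\]
Now \eqref{eq.poisson} gives $D[E_\mu H]\ge1-0.81\mu$, which implies
\eqref{eq.linear} with $\eta=1$.

\smallskip\noindent\textbf{Step 3: proof of \eqref{eq.linear} for $z\ge15$.}
Let $f\triangleq h_H$ and $h\triangleq h_{E_\mu H}$. Then $\dot h=\mu(f-h)$, so
\[
D[E_\mu H]=\mu\sum_{j\ge1}jh(j)-\mu\sum_{j\ge1}jf(j).
\]
The second sum is
\[
\sum_{j\ge1}jf(j)=f(1)\sum_{j\ge1}j^{10}e^{-(j-1)z}<1.001f(1).
\]
For the first sum, use $h(j)\ge e^{-\mu(j-1)}h(1)$ and
$h(1)=\mu\int_0^1e^{-\mu v}f(1-v)\,dv$. They give
\[
\mu\sum_{j\ge1}jh(j)\ge\frac{\mu h(1)}{(1-e^{-\mu})^2}\ge\frac{h(1)}{\mu}
=f(1)\int_0^1(1-v)^9e^{zv}e^{-\mu v}\,dv .
\]
Since $e^{-\mu v}\ge1-\mu v=(1-\mu)+\mu(1-v)$, it follows that
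\[
\frac{D[E_\mu H]}{f(1)}>(1-\mu)\int_0^1(1-v)^9e^{zv}dv
+\mu\Bigl(\int_0^1(1-v)^{10}e^{zv}dv-1.001\Bigr).
\]
The last bracket is positive, because
\[
\int_0^1(1-v)^{10}e^{zv}dv\ge\sum_{k=0}^{8}\frac{10!\,15^k}{(k+11)!}>1.03 .
\]
This proves \eqref{eq.linear} with $\eta=f(1)\int_0^1(1-v)^9e^{zv}dv$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm.main}}

Let $W(s)=C(sI-A)^{-1}B$, and consider the term of one route in
Lemma~\ref{lem.routes}. Its factors are of three kinds.
\begin{itemize}
\item A fast node lies in a reversible component, so its factor is a mixture of
functions $E_\mu$.
\item The factor of a slow node in a reversible component is a positive multiple of a
relaxation factor with mean rate at most $1/\Phi_2$.
\item Any other node lies in a component that has only slow nodes. Its factor is a
mixture of powers of $E_{1/\Phi_2}$, which is itself a relaxation factor with mean
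rate $1/\Phi_2$.
\end{itemize}
Hence $W$ is a mixture of products $V_1\cdots V_nE_{\mu_1}\cdots E_{\mu_q}$, where
$q\le10$, $n+q\ge1$, and the $V_i$ are relaxation factors with mean rates at most
$1/\Phi_2$. If $q=0$, expanding $V_n$ into its summands produces terms with $q=1$. So
we may assume that $1\le q\le10$. By \eqref{eq.simplex} and \eqref{eq.raise}, $W$ is
then a mixture of products
\[
\widetilde W=V_1\cdots V_nE_c^{10},\qquad n\ge0,\quad c>0 .
\]
For $0<\xi\le\Phi_2$, the factors $V_i(s/\xi)$ have mean rates at most $1$.
Lemma~\ref{lem.key} and \eqref{eq.scale} give $r_{\widetilde W}'(\xi)<0$. Therefore
$r=r_W$ is strictly decreasing on $(0,\Phi_2]$.

Now let all components be reversible and $\alpha\Phi_1\ge\ell-1$. By
Lemma~\ref{lem.routes}(i) and \eqref{eq.simplex}, $W$ is a mixture of the $E_b^q$ with
$1\le q\le\ell$ and $b\ge\alpha$. For $\xi\ge\Phi_1$, we have $b\xi\ge q-1$, and so
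$\Psi_{q-1}(b\xi)>0$. By \eqref{eq.scale}, $r$ is strictly decreasing on
$[\Phi_1,\infty)$.

In both cases, uniqueness follows from Lemma~\ref{lem.reduce}. \qed

\subsubsection*{Proof of Theorem~\ref{thm.graph}}

Theorem~\ref{thm.main} shows that (a) implies (b). Suppose that there is a route
$i_1\to\dots\to i_k$ with $k\ge11$. For $0<\varepsilon\le1/(2m)$, define $A=M-I$, where
$M\ge0$ has zero diagonal and the following arc weights. The arcs of the chosen route,
and their opposites where present, have weight $\varepsilon$. All other arcs have
weight $\varepsilon^k$. Put $B_{i_1}=C_{i_k}=1$, and let the other nonzero entries of
$B$ and $C$ equal $\varepsilon^k$. Then $A$ is Hurwitz and $A_K$ is symmetric for every
component $K$.

The number $CM^nB$ is a sum over walks with $n$ arcs. A walk that involves no factor
$\varepsilon^k$ goes from $i_1$ to $i_k$ by steps between neighbors on the route.
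Consequently,
\[
CM^nB=O(\varepsilon^k)\ \ (n<k-1),\qquad
CM^{k-1}B=\varepsilon^{k-1}+O(\varepsilon^k).
\]
For $n\ge k$, we use the bound $CM^nB\le m(m\varepsilon)^n$. Expanding
$e^{tA}=e^{-t}e^{tM}$, we obtain, uniformly in $t\ge0$,
\[
\varepsilon^{1-k}Ce^{tA}B=h_{E_1^k}(t)+O(\varepsilon)\,(1+t^k)e^{-t/2}.
\]
Hence $\varepsilon^{1-k}r(\xi)\to r_{E_1^k}(\xi)$ for every $\xi>0$ as
$\varepsilon\to0$. By Lemma~\ref{lem.Psi}(iv) and \eqref{eq.scale}, there are
$\xi_1<\xi_2$ with $r_{E_1^k}(\xi_1)<r_{E_1^k}(\xi_2)$. For small $\varepsilon$, the
same inequality holds for $r$. Then $r'>0$ on some interval, and
Lemma~\ref{lem.reduce} completes the proof. \qed

\subsection{Lemma and proof of Theorem~\ref{thm.general}}

\begin{lem}\label{lem.half}
Let $W=E_a^{k+1}$ with $a>0$ and $k\ge0$. Then $r_W'(\xi)<\frac a2r_W(\xi)$ for all
$\xi>0$. The supremum of $r_W'(\xi)/(a\,r_W(\xi))$ over $k$ and $\xi$ equals $1/2$.
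\end{lem}
\begin{proof}
Put $z\triangleq a\xi$, $\tau\triangleq k/z$ and $w(t)\triangleq t^ke^{-zt}$.
Differentiation gives
\begin{equation}\label{eq.logder}
\frac{r_W'(\xi)}{a\,r_W(\xi)}=\tau-\frac{\sum_{j\ge1}jw(j)}{\sum_{j\ge1}w(j)} .
\end{equation}
This is negative for $k=0$, so let $k\ge1$. The function $w$ increases on $(0,\tau]$
and decreases on $[\tau,\infty)$. For $0\le d<\tau$, we have $w(\tau+d)\ge w(\tau-d)$,
because $\ln\frac{\tau+d}{\tau-d}\ge2d/\tau$. Thus, for $0<c\le w(\tau)$, the set
$\{t>0:w(t)\ge c\}$ is an interval $[\tau-d_1,\tau+d_2]$ with $d_1\le d_2$.

If this interval contains integers, the smallest is at least $\tau-d_1$ and the largest
exceeds $\tau+d_2-1$. The average of all of them therefore exceeds $\tau-\frac12$.
Integration over $c$ gives
\[
\sum_{j\ge1}\bigl(j-\tau+\tfrac12\bigr)w(j)
=\int_0^\infty\sum_{j\ge1:\,w(j)\ge c}\bigl(j-\tau+\tfrac12\bigr)\,dc>0 .
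\]
By \eqref{eq.logder}, this is the first claim.

For the second, fix an integer $n\ge1$ and take $\tau=\sqrt{n(n+1)}$, $z=k/\tau$. The
logarithmic mean exceeds the geometric mean, so $\tau\ln(1+1/n)<1$. Hence $j=n$ is the
only maximizer of $je^{-j/\tau}$ among the positive integers. Since
$w(j)=(je^{-j/\tau})^k$, the right-hand side of \eqref{eq.logder} tends to $\tau-n$ as
$k\to\infty$. Finally, $\sqrt{n(n+1)}-n\to1/2$ as $n\to\infty$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm.general}}

By \eqref{eq.unif}, the transfer function of the network is a mixture of the
$E_{\bar a}^{k+1}$, $k\ge0$.

By Lemma~\ref{lem.Psi}, every $\Psi_k$ is positive on $(0,z_*)$. In view of
\eqref{eq.scale}, $r$ is strictly decreasing on $(0,z_*/\bar a]$. So condition (1)
implies uniqueness by Lemma~\ref{lem.reduce}.

By Lemma~\ref{lem.half}, $e^{-\bar a\xi/2}r(\xi)$ is a positive combination of strictly
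decreasing functions, and so it is strictly decreasing. Write \eqref{eq.period} as
\[
1=\frac{F(y)e^{\bar a\Phi(y)/2}}{y}\cdot e^{-\bar a\Phi(y)/2}\,r(\Phi(y)).
\]
Assume (2), and let $y_1<y_2$ be two roots. If $\Phi(y_1)<\Phi(y_2)$, the right-hand
side is strictly smaller at $y_2$ than at $y_1$, which is impossible. If
$\Phi(y_1)=\Phi(y_2)$, then \eqref{eq.period} and $F(y_2)\le F(y_1)$ give $y_2\le y_1$,
which is also impossible.

It remains to show that the constants are optimal. The cascade with transfer function
$E_a^{11}$ has $r'>0$ on $(z_*/a,8.5/a)$. Applied to a short interval with left
endpoint $z_*/a$, Lemma~\ref{lem.reduce} gives multiple 1-cycles with $a\Phi_2$
arbitrarily close to $z_*$.

Next, let $L>2$. By Lemma~\ref{lem.half}, some cascade $E_a^{k+1}$ satisfies
$r'>ar/L$ on an interval $[\xi_1,\xi_2]$ with $\xi_1<\xi_2$. Let $F\equiv1$. On
$[r(\xi_1),r(\xi_2)]$, let $\Phi$ be the inverse of this restriction of $r$, and extend
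it continuously by constants. Then $ay\Phi'(y)<L$ almost everywhere, and every
$y\in[r(\xi_1),r(\xi_2)]$ solves \eqref{eq.period}. \qed

\section{An example of order ten with multiple 1-cycles}\label{sec.ring}

The following example shows that assumption (i) of Theorem~\ref{thm.main} cannot be
dropped. It also shows that the bound $m\le10$, which suffices for cascades, does not
suffice for general networks.

\begin{thm}\label{thm.ring}
Let $m=10$, and let the nonzero entries of $A,B,C$ be given by
\begin{gather*}
a_1=\dots=a_4=5\pi,\qquad a_5=\dots=a_{10}=5\pi/2,\\
A_{i+1,i}=a_{i+1}\ \ (1\le i\le9),\qquad A_{1,10}=a_1/8,\qquad B_1=a_1,\qquad C_4=1 .
\end{gather*}
This is a network whose only route has four nodes, and $r'(1)>0$. Consequently, for
every $N$, some admissible $\Phi,F$ produce at least $N$ stable 1-cycles.
\end{thm}
\begin{proof}
Put $P\triangleq E_{5\pi}$ and $S\triangleq E_{5\pi/2}$. Then
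$\det(sI-A)=(1-P^4S^6/8)\prod_i(s+a_i)$. Since $|P|,|S|\le1$ for $\Re s\ge0$, the
matrix $A$ is Hurwitz. The transfer function is
\[
W=\frac{P^4}{1-P^4S^6/8}=\sum_{n\ge0}8^{-n}W_n,\qquad W_n\triangleq P^{4n+4}S^{6n}.
\]
At $s=2\pi\imath l$, we have $P=(1+0.4\imath l)^{-1}$, $S=(1+0.8\imath l)^{-1}$ and
\begin{equation}\label{eq.gn}
g_n(l)\triangleq(sW_n)'=W_n\bigl[P-(4n+3)(1-P)-6n(1-S)\bigr].
\end{equation}
The numbers $|P|$, $|1-P|$ and $|1-S|$ are at most $1$, so
\begin{equation}\label{eq.gbound}
|g_n(l)|\le(10n+4)(1+0.16\,l^2)^{-2n-2}(1+0.64\,l^2)^{-3n}.
\end{equation}
In particular, $\sum_{n,l}8^{-n}|g_n(l)|<\infty$. By \eqref{eq.poisson},
\[
D[W]=\sum_{n\ge0}8^{-n}D[W_n],\qquad D[W_n]=1+2\Re\sum_{l\ge1}g_n(l).
\]
The terms are estimated as follows.
\begin{itemize}
\item By \eqref{eq.scale}, $D[W_0]=(5\pi)^4\Psi_3(5\pi)/6=0.0194\ldots<0.02$.
\item By \eqref{eq.gn}, $\Re g_1(1)<-0.726$. By \eqref{eq.gbound},
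$\sum_{l\ge2}|g_1(l)|<0.045$. Hence $D[W_1]<-0.36$.
\item Likewise, $\Re g_2(1)<-0.132$ and $\sum_{l\ge2}|g_2(l)|<0.001$. Hence
$D[W_2]<0.74$.
\item For $n\ge3$, the bound \eqref{eq.gbound} decreases with $n$. For $n=3$, its sum
over $l\ge1$ is less than $0.125$. Hence $D[W_n]<1.25$ for all $n\ge3$.
\end{itemize}
Adding up,
\[
-r'(1)=D[W]<0.02-\frac{0.36}{8}+\frac{0.74}{64}+\frac{1.25}{448}<-0.01 .
\]
The last statement follows from Lemma~\ref{lem.reduce}.
\end{proof}

The term $W_n$ describes material that reaches the output after $n$ additional turns
around the ring. At time $1$, the direct response $W_0$ has almost died out. The next
term $W_1$ is a cascade of fourteen blocks, because four nodes are traversed twice. In
this way recirculation lets a network of order ten act like a longer cascade.

\section{Conclusions}

For an IGO with admissible modulation, the 1-cycle is unique if each route has at most
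ten fast nodes and the components containing fast nodes are reversible. The order of
the network plays no role in this condition. For networks with reversible components,
a pattern guarantees uniqueness for all parameters exactly when no route has more than
ten nodes. For arbitrary networks, uniqueness follows from $\bar a\Phi_2\le z_*$ or,
for absolutely continuous $\Phi$, from $\bar ay\Phi'(y)\le2$, and both constants are
optimal.

Two questions are left open. One is the best threshold in the definition of a fast
node, which lies between $1$ and $z_*$. The other is the largest order up to which all
networks have a unique 1-cycle for all admissible modulation functions. By
Theorems~\ref{thm.main} and~\ref{thm.ring}, this order lies between $2$ and $9$.

\appendix

\section{The path expansion and proof of Lemma~\ref{lem.routes}}\label{app.routes}

For $i\in U\subseteq\{1,\dots,m\}$, put $G_i^U(s)\triangleq[(sI-A_U)^{-1}]_{ii}$. This
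is a stable transfer function, since principal submatrices of a Hurwitz Metzler matrix
are Hurwitz. Let $v$ be the $i$th column of $(sI-A_U)^{-1}$, and let
$U'\triangleq U\setminus\{i\}$. The equations for $v$ with indices in $U'$ read
$(sI-A_{U'})v_{U'}=v_i\,(A_{ji})_{j\in U'}$. Hence, for $p\in U'$,
\[
[(sI-A_U)^{-1}]_{pi}=G_i^U(s)\sum_{j\in U'}[(sI-A_{U'})^{-1}]_{pj}\,A_{ji}.
\]
Induction on the size of $U$ gives the expansion
\[
C(sI-A)^{-1}B=\sum_{\text{routes }i_1\to\dots\to i_k}
C_{i_k}A_{i_ki_{k-1}}\cdots A_{i_2i_1}B_{i_1}\prod_{p=1}^kG_{i_p}^{U_p}(s),
\]
where $U_p\triangleq\{1,\dots,m\}\setminus\{i_1,\dots,i_{p-1}\}$. A closed walk through
$i$ stays in the component $K$ of $i$. Expanding the resolvent in powers of $1/s$
therefore shows that $G_i^U=G_i^{U\cap K}$. So we may assume that $U\subseteq K$.

Statement (ii) now follows from \eqref{eq.unif} with $\tilde A=A_U$.

For (i), note that by \eqref{eq.balance} the matrix with entries
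$A_{ij}\sqrt{\nu_j/\nu_i}$, $i,j\in K$, is symmetric. It is diagonally similar to $A_K$.
Ordering the nodes by components makes $A$ block triangular, so the eigenvalues of this
symmetric matrix are eigenvalues of $A$ and do not exceed $-\alpha$. The same bound
holds for its principal submatrices. A diagonal similarity preserves the diagonal
entries of a matrix and of its resolvent. By the spectral theorem,
\[
G_i^U(s)=\sum_k\frac{w_k}{s+\mu_k},\qquad
\mu_k\ge\alpha,\quad w_k\ge0,\quad\sum_kw_k=1,\quad\sum_kw_k\mu_k=a_i .
\]
Thus $G_i^U/G_i^U(0)$ is a relaxation factor with the weights
$\sigma_k=w_k/(\mu_kG_i^U(0))$. By the Cauchy--Schwarz inequality, its mean rate
satisfies
\[
\sum_k\sigma_k\mu_k=\Bigl(\sum_k\frac{w_k}{\mu_k}\Bigr)^{-1}\le\sum_kw_k\mu_k=a_i .
\]
This proves (i). \qed

\section{Proof of Lemma~\ref{lem.Psi}}\label{app.Psi}

Termwise differentiation of \eqref{eq.Psi} gives $\Psi_k'=-\Psi_{k+1}$. Since $\Psi_k$
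vanishes at infinity,
\begin{equation}\label{eq.integral}
\Psi_k(z)=\int_z^\infty\Psi_{k+1}(v)\,dv .
\end{equation}

(i) Apply \eqref{eq.scale} and \eqref{eq.poisson} to $W=E_z^{k+1}$, for which
$(sW)'=(1-ks/z)(1+s/z)^{-k-2}$. This gives
\[
\frac{z^{k+1}}{k!}\Psi_k(z)\ge1-2\sum_{l\ge1}\beta_k(2\pi l/z),\qquad
\beta_k(u)\triangleq\frac{\sqrt{1+k^2u^2}}{(1+u^2)^{(k+2)/2}} .
\]
For $z\le8.5$, we have $2\pi/z\ge u_0\triangleq\sqrt{0.546}$. Let $k\ge11$ and
$u\ge u_0$. Then
\[
\frac{\beta_k'(u)}{\beta_k(u)}<\frac1u-\frac{(k+2)u}{1+u^2}<0,\qquad
\frac{\beta_{k+1}(u)}{\beta_k(u)}\le\frac{k+1}{k\sqrt{1+u^2}}<1 .
\]
So it suffices to bound $\sum_l\beta_{11}(lu_0)$. We have $\beta_{11}(u_0)<0.483$,
$\beta_{11}(2u_0)<0.009$ and
\[
\sum_{l\ge3}\beta_{11}(lu_0)\le11\sum_{l\ge3}(lu_0)^{-12}<0.001 .
\]
The total is less than $1/2$, which proves (i).

(ii) By (i), $\Psi_{10}$ is strictly decreasing on $(0,8.5]$. Write
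\[
e^z\Psi_{10}(z)=(z-10)+2^{10}(2z-10)e^{-z}+3^{10}(3z-10)e^{-2z}+R(z),
\]
where $R$ collects the terms with $j\ge4$. We have $R(8.4)>0$ and $R(8.5)<0.0003$.
Therefore
\begin{align*}
e^{8.4}\Psi_{10}(8.4)&>-1.6+1.565+0.045>0,\\
e^{8.5}\Psi_{10}(8.5)&<-1.5+1.4585+0.0379+0.0003<0,
\end{align*}
and (ii) follows.

(iii) For $z\ge k$, all terms in \eqref{eq.Psi} are nonnegative, and those with $j\ge2$
are positive. For $8.4\le z\le9$, keeping two terms gives
\[
e^{2z}\Psi_9(z)\ge(z-9)e^z+2^9(2z-9)\ge-0.6\,e^{8.4}+512\cdot7.8>0,
\]
because both summands increase with $z$ on this interval. On $(0,8.4]$, the function
$\Psi_9$ decreases by (ii). Hence $\Psi_9>0$ on $(0,\infty)$. By \eqref{eq.integral},
the same holds for $\Psi_8,\dots,\Psi_0$.

(iv) If $\Psi_k\ge0$ on $(0,\infty)$ for some $k\ge10$, then repeated use of
\eqref{eq.integral} gives $\Psi_{10}\ge0$. This contradicts (ii). \qed

\end{document}
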